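# Bundled Shard Placement: Asymptotically Optimal Failure Masking for Stacked Parallelism at a Fixed Stack Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

SPARe (Lee et al., 2026) stores $r$ data shards on each of $N$ model-parallel groups and reorders their computation as groups fail. For fixed $r$ and a uniformly random failure order, it masks about $\frac{\Gamma(1/r)}{r}N^{1-1/r}$ failures with an all-reduce stack of two. We show that this count is not optimal. For $2\le r\le\ln^2N$, a *bundled* placement with the same storage masks asymptotically at least $(r/\lceil r/2\rceil)^{1/r}$ times as many failures. With high probability, its all-reduce stack equals the capacity lower bound from the first failure until the first wipe-out.

More generally, fix an integer stack budget $s\ge2$. We prove that the largest expected failure count that any static placement can sustain within this budget is asymptotic to
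$$N\int_0^{1-1/s}\exp\Big(-\frac{\lceil r/s\rceil}{r}Np^r\Big)\,dp,$$
uniformly in $r\ge2$. For $r\le\ln^2N$ the relative error is $o(1/r)$, which is smaller than the gain. If shards are split into a fixed number $g$ of micro-batches and $r\ge3$, the results extend to budgets as low as $1+1/g$. Patch computes are not counted.

## 1. Introduction

On clusters with $100\mathrm{k}+$ GPUs, a global restart can take longer than the time between two failures. Training time then depends on how many failures can be masked between restarts, and on how much extra computation the masking costs.

Traditional replication (Ferreira et al., 2011) masks many failures, but multiplies the work by the redundancy $r$. SPARe (Lee et al., 2026) avoids most of this cost. Each group stores $r$ shards and computes only as many as are needed to collect the full gradient. The shards are placed by a cyclic Golomb ruler, so that two shards have at most one host in common. Theorem 4.1 of Lee et al. shows that, for fixed $r$, the average failure count at the first loss of a shard is asymptotic to
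$$\mu_0(N,r):=\frac{\Gamma(1/r)}{r}\,N^{1-1/r}.\tag{1}$$
Their Theorem 4.2 estimates the all-reduce stack after $k$ failures as $\lceil N/(N-k)\rceil$.

That analysis treats one placement, so it does not say whether another could mask more failures at the same cost. Its asymptotic arguments also take $r$ fixed, while the redundancy it recommends is about $\log_2N$. We address both points, for uniformly random failure orders and $N\to\infty$:

- **More failures at the same cost.** For $2\le r\le\ln^2N$, we improve (1) by the factor $(r/\lceil r/2\rceil)^{1/r}$ (Thm. 4.1). With high probability, the all-reduce stack is exactly $\lceil N/(N-k)\rceil$ for all $k\ge1$ before wipe-out (Thm. 4.2).
- **A matching converse.** For each fixed integer stack budget $s\ge2$, we determine the asymptotically optimal failure count over all static placements, uniformly in $r$ (Thm. 4.3). Host sets may have unequal sizes and arbitrary overlaps.
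- **Budgets below two.** For $r\ge3$, these theorems extend to shards split into $g$ micro-batches. For fixed $r\geq 3$ and $g=4$, the count (1) is reached with a stack of $1.25$.

## 2. Background

### 2.1 Placements and the All-Reduce Stack

There are $N$ groups and $N$ shards. Each shard is split into $g$ *types* of mass $1/g$. The model of Lee et al. is the case $g=1$.

A *placement of redundancy $r$* gives each type $i$ a host set $H_i\subseteq[N]$, so that each group hosts mass at most $r$. Host sets do not change when groups fail. For a set $E$ of types, write $m(E)$ for its mass and $H(E)$ for the union of its host sets.

Given a survivor set $U$, assign each type to one of its hosts in $U$. The *all-reduce stack* $S(U)$ is the minimum, over such assignments, of the largest mass assigned to a group. We set $S(U)=\infty$ if some type has no surviving host. This event is a *wipe-out*.

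### 2.2 Failure Counts

Groups fail in a uniformly random order, independent of the placement. Let $U_k$ be the survivor set after $k$ failures. Every placement obeys the capacity bound
$$S(U_k)\ \ge\ c(k):=\frac1g\Big\lceil\frac{gN}{N-k}\Big\rceil .$$
A *stack budget* is a number $s\in\frac1g\mathbb Z$ with $s>1$. Define
$$F:=\min\{k:S(U_k)=\infty\},\qquad F_s:=\min\{k:S(U_k)>s\}.$$
Let $\mu^\star(N,r,s)$ be the maximum of $\mathbb E[F_s]$ over all placements of redundancy $r$.

Throughout, $g$ and $s$ are fixed and $N\to\infty$. Implied constants depend only on $g$ and $s$ unless stated otherwise. An integer $r$ is *admissible* if $r\ge3$, or if $r=2$ and $s\ge2$. When $g=1$, every $r\ge2$ is admissible.

## 3. Bundled Placement

### 3.1 Key Ideas

Types with the same host set are wiped out together, so they create only one opportunity for a wipe-out. This favors large *bundles* of types that share all their hosts.

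The budget limits the size of a bundle. Many host sets are reduced to a single survivor before the first one is lost, and that survivor must compute the whole bundle. We therefore use bundles of mass at most $s$. A group needs $d$ such bundles to fill its storage, and their average mass is $\kappa$, where
$$d:=\lceil r/s\rceil,\qquad \kappa:=r/d\in[1,s].$$

### 3.2 Construction

The host sets are drawn from random permutations, as in Copyset Replication (Cidon et al., 2013).

**Definition 3.1 (Bundled placement).** Let $r\ge2$ and $N\ge r^2$. Put $n=\lceil N/r\rceil$ and $t=nr-N<r$.

1. Take $d$ *layers* of $N$ *slots*. Cut each layer into $n-t$ long blocks of $r$ slots and $t$ short blocks of $r-1$ slots.
2. Give each block its own bundle of types. The bundle has mass $s$ in layers $1,\dots,d-1$, and mass $r-(d-1)s$ in layer $d$. Then remove mass $1$ from each short block of layer $1$.
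3. Independently for each layer, map the slots to the groups by a uniformly random bijection. Each bundle is hosted by the image of its block.

The total mass is $nr-t=N$, and each group hosts mass at most $r$. Every bundle has mass in $[1/g,s]$. There are at most $N/\kappa$ long blocks and at most $r^2$ short blocks. The short blocks carry total mass at most $r^2$.

The reordering controller of SPARe solves a matching problem on the host sets, so it applies to this placement too. If $r\mid N$, then $|H(E)|\ge m(E)$ for every $E$, and Hall's theorem gives $S(U_0)=1$.

## 4. Theoretical Analysis

This section answers three questions:

- How much does bundling raise the failure count?
- Does it raise the all-reduce stack?
- Can any placement do better within the same budget?

### 4.1 Results about the Bundled Placement

**Theorem 4.1 (Average Failure Count).** *Let $2\le r\le\ln^2N$. The Golomb placement of Lee et al. has $\mathbb E[F]=(1+O(N^{-1/4}))\,\mu_0(N,r)$. For every outcome of its bijections, the bundled placement has*
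$$\mathbb E[F]\ \ge\ \big(1-O(N^{-1/4})\big)\ \boxed{\ \kappa^{1/r}\,\frac{\Gamma(1/r)}{r}\,N^{1-1/r}\ }.\tag{2}$$
*If $r\mid N$, it also satisfies the non-asymptotic bound*
$$\mathbb E[F]\ \ge\ (N+1)\,\frac{\Gamma(1/r)}{r}\Big(\frac N\kappa+1\Big)^{-1/r}.\tag{3}$$

*Proof outline.* There are about $N/\kappa$ bundles, and their survival events are positively correlated. The proof is in App. B.2.

The next theorem shows that the gain requires no stack beyond the budget and the capacity bound.

**Theorem 4.2 (All-Reduce Stack).** *There is $\delta=\delta(g,s)>0$ such that, for admissible $r\le\ln^2N$, the bundled placement satisfies*
$$\boxed{\ S(U_k)\le\max\{s,\,c(k)\}\quad\text{for all }0\le k<F\ }\tag{4}$$
*with probability $1-O(N^{-\delta})$ over the bijections and the failure order. If $s=1+1/g$, then (4) implies $S(U_k)=c(k)$ for all $1\le k<F$.*

*Proof outline.* In a minimal violation of Hall's condition, each survivor hosts at least two of the offending bundles. This makes small violations rarer than wipe-outs. Expansion excludes large violations, even when the survivors have no spare capacity. The proof is in App. B.3.

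Taking $g=1$ and $s=2$ gives the direct improvement of SPARe. The storage is unchanged, the stack equals $\lceil N/(N-k)\rceil$ after the first failure, and the failure count grows by $(r/\lceil r/2\rceil)^{1/r}$.

Taking $g=4$, $s=5/4$ and $r\ge3$ keeps the count (1), since $\kappa\ge1$, and lowers the stack. Here $c(k)=1.25$ for $1\le k\le N/5$. The average of $c(k)$ over $1\le k\le N/2$ is about $1.52$, compared with $2$ when $g=1$.

### 4.2 Optimality over All Placements

**Theorem 4.3 (Optimal Failure Count).** *There is $\delta=\delta(g,s)>0$ such that, uniformly over all admissible $r$,*
$$\mu^\star(N,r,s)=\Big(1+O\Big(\frac{\ln\ln N}{r\ln N}+N^{-\delta}\Big)\Big)\ \boxed{\ N\int_0^{1-1/s}e^{-Np^r/\kappa}\,dp\ }.\tag{5}$$
*This value is attained, within the stated error, by a bundled placement of redundancy $\min\{r,\lfloor\ln^2N\rfloor\}$. In particular, for fixed admissible $r$,*
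$$\mu^\star(N,r,s)\sim\Big(\frac{r}{\lceil r/s\rceil}\Big)^{1/r}\frac{\Gamma(1/r)}{r}\,N^{1-1/r}.$$

*Proof outline.* For small $r$, a placement either exceeds its budget early or has at least about $N/\kappa$ distinct host sets. For $r$ of order $\ln N$, distinct host sets can fail in a strongly correlated way, so counting them is not enough. We instead count the survivors whose failure would break the budget. This gives a differential inequality for the probability of staying within budget. The proof is in App. B.4.

Lee et al. measure the average stack rather than its maximum. For fixed $r$, exceeding the budget occasionally does not help: a placement that beats (5) by a constant factor is over budget for almost all of the failures it masks.

**Corollary 4.4 (Cost of Exceeding the Optimum).** *Fix an admissible $r$ and $\eta>0$. Any sequence of placements of redundancy $r$ with $\mathbb E[F]\ge(1+\eta)\mu^\star(N,r,s)$ has $\mathbb E[F_s]=o(\mathbb E[F])$.*

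The proof is in App. B.5.

## 5. Numerical Comparison

Table 1 compares (3) with the values in App. C of Lee et al. The last row is a proved lower bound, rounded down.

**Table 1.** Average failure count for $N=600$, $g=1$, $s=2$.

| $r$ | 2 | 3 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|
| Golomb, formula (1) | 21.7 | 63.5 | 109.9 | 191.7 | 254.0 | 301.1 |
| Golomb, simulated by Lee et al. | 22.5 | 65.3 | 108.9 | 194.8 | 254.9 | 302.3 |
| Bundled, bound (3) | **30.6** | **72.7** | **130.7** | **215.3** | **277.3** | **323.1** |

Lee et al. choose the redundancy by solving $\mu_0(N,r)=N/2$. The solution is $\log_2N+\gamma/\ln2+o(1)$, where $\gamma$ is Euler's constant. Applying the same rule to the formula in (2), with $s=2$, gives $\log_2N+\gamma/\ln 2-1+o(1)$, which is one replica fewer.

We ran no simulations. Thms. 4.2 and 4.3 are asymptotic, and they do not certify the stack at $N=600$. We also do not analyze the patch computes that complete a step interrupted by a failure.

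## 6. Related Works

**Placement without a stack budget.** It is well known that using fewer distinct host sets makes data loss rarer. Yu and Gibbons (2007) study the best and worst placements for availability, using Janson's inequality among other tools. Disjoint clusters appear in gradient coding (Tandon et al., 2017) and in GEMINI (Wang et al., 2023). Friedman, Kapelko and Marchwicki (2021) compute the expected failure count of random and clustered placements. For clusters they obtain $(N+1)\int_0^1(1-p^r)^{N/r}dp$, which corresponds to the endpoint $s\ge r$ of our results. Cidon et al. (2013) introduced the permutation construction used here, in order to trade data loss against recovery parallelism. Our contribution is the optimal trade-off with the computation load on the survivors.

**Load balancing and matchings.** Aktaş and Soljanin (2023) compare placements under random demands. Li et al. (2026) show that random regular graphs attain sharp degree thresholds for expected loss in process flexibility. Our objective is instead the time of the first infeasibility, and it benefits from repeated host sets. Dividing work finely among survivors is standard in elastic computing (Yang et al., 2018). Counting minimal violations of Hall's condition goes back to Erdős and Rényi (1964). Perarnau and Petridis (2012) study matchings in induced subgraphs of random biregular graphs, and Glebov, Luria and Simkin (2018) study hitting times in edge processes.

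## 7. Conclusion

For uniformly random failures, a fixed stack budget and admissible redundancy, the bundled placement is asymptotically optimal among static placements. At the budget $s=2$ and for $r\le\ln^2N$, it improves the failure count of SPARe by $(r/\lceil r/2\rceil)^{1/r}$. Budgets that grow with $N$, correlated failures, and the case $r=2$, $s<2$ are not covered.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $U$ | Survivor set when groups fail independently with probability $p$ |
| $q$ | $1-p$ |
| $G(p)$, $G_s(p)$ | $\Pr\{S(U)<\infty\}$ and $\Pr\{S(U)\le s\}$ |
| $p_+$, $k_+$ | $(\ln^4N/N)^{1/r}$ and $\lceil Np_+\rceil$ |
| $k_s$ | $\lfloor N(1-1/s)\rfloor+1$, the least $k$ with $c(k)>s$ |
| $p_*$, $k_*$ | $\min\{p_+,1-1/s\}$ and $\min\{k_+,k_s\}$ |
| $I$ | $N\int_0^{1-1/s}e^{-Np^r/\kappa}\,dp$ |

## Appendix B. Proofs

### B.1 Preliminaries

We use the following standard results.

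- **Hall's theorem** (Hall, 1935). For positive $\sigma\in\frac1g\mathbb Z$, we have $S(U)\le\sigma$ if and only if $m(E)\le\sigma|H(E)\cap U|$ for every set $E$ of types.
- **Harris's inequality** (Harris, 1960). If events are all increasing in $U$, or all decreasing, the probability of their intersection is at least the product of their probabilities.
- **Janson's inequality** (Janson et al., 2000, Ch. 2). For distinct sets $D_1,\dots,D_J$ of groups, the probability that none fails completely is at most
$$\exp\Big(-\sum_jp^{|D_j|}+\sum_{j<l:\ D_j\cap D_l\ne\emptyset}p^{|D_j\cup D_l|}\Big).$$
- **The Margulis–Russo formula and the Efron–Stein inequality** (Russo, 1981; Efron and Stein, 1981). Let $\mathcal A$ be an increasing family. For $U\in\mathcal A$, let $\Pi=\{w\in U:U\setminus\{w\}\notin\mathcal A\}$ be the set of *pivotal survivors*. Then
$$-q\,\frac{d}{dp}\Pr(\mathcal A)=\mathbb E\big[|\Pi|\,\mathbf 1_{\mathcal A}\big]\ \ge\ \frac{\Pr(\mathcal A)(1-\Pr(\mathcal A))}{p}.\tag{6}$$

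To pass from $U$ to $U_k$, give the groups independent uniform lifetimes in $[0,1]$. Their order statistics $\xi_{(k)}$ are independent of the failure order. The variable $\xi_{(k)}$ has mean $k/(N+1)$ and variance at most $k/(N+1)^2$. Put $\xi_{(0)}=0$.

Since $G(p)=\Pr\{\xi_{(F)}>p\}$, we have
$$\mathbb E[F]=(N+1)\int_0^1G(p)\,dp.\tag{7}$$
Similarly, $\mathbb E\min\{F,k_*\}=(N+1)\,\mathbb E\min\{\xi_{(F)},\xi_{(k_*)}\}$ and $\int_0^{p_*}G=\mathbb E\min\{\xi_{(F)},p_*\}$. As $|k_*-Np_*|\le1$, it follows that
$$\Big|\mathbb E\min\{F,k_*\}-(N+1)\int_0^{p_*}G\Big|\le(N+1)\,\mathbb E|\xi_{(k_*)}-p_*|\le\sqrt{k_+}+2.\tag{8}$$
A $\mathrm{Bin}(N,p_+)$ variable is at most $k_+$ with probability at least $1/2$, so
$$\Pr\{F>k_+\}\le2G(p_+).\tag{9}$$
Statements (7)–(9) also hold with $(F_s,G_s)$ in place of $(F,G)$.

Finally, we record some estimates for $2\le r\le\ln^2N$. A substitution gives
$$N\int_0^\infty e^{-Np^r/\kappa}dp=\kappa^{1/r}\mu_0.$$
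The range $p\ge p_+$ contributes $o(1)$, because there the integrand is at most $e^{-\ln^4N/(2s)}e^{-Np^r/(2\kappa)}$. The integrand is at least $1/e$ for $p\le N^{-1/r}$, so $I$ and $\mu_0$ are both $\Theta(N^{1-1/r})$. Consequently,
$$k_+=O(I\ln^2N),\qquad \sqrt{k_+}=O(I\,N^{-1/4}\ln N).\tag{10}$$

### B.2 Proof of Theorem 4.1

For $0\le x\le1$ and $y\ge1$, we have $(1-x)^y\ge e^{-xy}(1-x^2y)$. This follows from $(1-x)e^x\ge1-x^2$ and Bernoulli's inequality.

*Bundled placement.* Fix the bijections. For $p\le p_+$ and large $N$, Harris's inequality gives
$$G(p)\ge(1-p^r)^{N/\kappa}(1-p^{r-1})^{r^2}\ge e^{-Np^r/\kappa}-Np_+^{2r}-r^2p_+^{r-1}\ge e^{-Np^r/\kappa}-N^{-1/3}.\tag{11}$$
Integrating over $[0,p_+]$ in (7) gives $\mathbb E[F]\ge\kappa^{1/r}\mu_0-k_+N^{-1/3}-o(1)$. By (10), this proves (2).

If $r\mid N$, there are exactly $K=N/\kappa$ blocks and all are long. Hence
$$\mathbb E[F]\ge(N+1)\int_0^1(1-p^r)^Kdp=(N+1)\frac{\Gamma(1+1/r)\,\Gamma(K+1)}{\Gamma(K+1+1/r)}.$$
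Log-convexity of $\Gamma$ gives $\Gamma(K+1+1/r)\le(K+1)^{1/r}\Gamma(K+1)$, which proves (3).

*Golomb placement.* There are $N$ host sets of size $r$. Each meets at most $r^2$ others, and two of them share at most one group (Lee et al., 2026, App. B.1). The inequalities of Harris and Janson give
$$(1-p^r)^N\le G(p)\le\exp(-Np^r+Nr^2p^{2r-1}).$$
Thus $G(p)=e^{-Np^r}+O(N^{-1/3})$ on $[0,p_+]$. For $p\geq p_+$, we have $G(p)\le G(p_+)\le2e^{-\ln^4N}$. The claim follows from (7) and (10). ∎

### B.3 Proof of Theorem 4.2

If $d=1$, each group hosts mass at most $r\le s$, and (4) always holds. Assume $d\ge2$. Then $r>s$, so admissibility gives $r\ge3$.

Layer 1 has at least $N/r$ disjoint host sets of size at most $r$. Therefore $G(p_+)\le\exp(-Np_+^r/r)\le e^{-\ln^2N}$. By (9), it suffices to exclude violations of (4) at times $k\le k_+$. We condition on the failure order, so only the bijections are random. Put $B=[N]\setminus U_{k_+}$.

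**Minimal violations.** Suppose that $k\le k_+$, $k<F$ and $S(U_k)>\sigma:=\max\{s,c(k)\}$. Some set of types violates Hall's condition, and it still does after we complete it to whole bundles. Choose an inclusion-minimal set $E$ of bundles such that
$$m(E)>\sigma|R|,\qquad R:=H(E)\cap U_k.$$
Let $a$ be the number of bundles in $E$, and let $b=|R|$. Three facts hold.

1. **$a>b\ge1$.** There is no wipe-out, so $b\ge1$. Also $sa\ge m(E)>sb$.
2. **Each group in $R$ hosts at least two bundles of $E$.** Otherwise remove its only bundle from $E$. The mass falls by at most $s\le\sigma$ and $|R|$ falls by at least one, which contradicts minimality.
3. **$b\le2k_+/(s-1)$.** Counting storage gives $r|H(E)|\ge r\,m(E)-r^2$, where $r^2$ accounts for the short blocks. Hence $k+b\ge|H(E)|>sb-r$. Now use $k,r\le k_+$.

Put $\phi=(k_++b)/N$. We bound the probability of such a violation in three cases.

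**Case 1: $N\phi^r\le N^{1/10}$.** By facts 1 and 2, there is a subset $E'\subseteq E$ of $a'$ bundles, with $b<a'\le2b$, in which every group of $R$ occupies at least two slots. All slots of $E'$ are mapped into $B\cup R$.

Fix $b$. There are at most $N^b/b!$ choices of $R$. Given a set $E'$ with $z(E')\le2rb$ slots, there are at most $(2rb)^{2b}$ ways to designate two slots for each group of $R$.

Within one layer, $y$ designated slots have their prescribed images with probability at most
$$\frac1{N(N-1)\cdots(N-y+1)}\le\Big(\frac eN\Big)^y.$$
Expose the other slots of $E'$ one at a time. Given that all earlier images lie in $B\cup R$, the next does so with probability at most $\phi$. The whole configuration therefore has probability at most $(e/N)^{2b}\phi^{z(E')-2b}$.

The sum of $\phi^{\text{block size}}$ over all blocks is at most $N\phi^r+r^2\le2N^{1/10}$. So the sum of $\phi^{z(E')}$ over all sets of $a'$ bundles is at most $(2N^{1/10})^{a'}/a'!$. Summing over $a'$, the probability for this $b$ is at most
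$$b\cdot\frac{N^b}{b!}\cdot\frac{(2N^{1/10})^{2b}}{b!}\Big(\frac{2erb}{N\phi}\Big)^{2b}\le b\Big(\frac{16e^4r^2N^{1/5}}{N\phi^2}\Big)^b\le b\,N^{-b/8}$$
for large $N$. The last step uses $\phi\ge N^{-1/r}\ge N^{-1/3}$.

The configurations counted here do not depend on $k$. Summing over $b\ge1$ shows that Case 1 has probability $O(N^{-1/8})$.

**Parameters outside Case 1.** We have $N\phi^r\le2\ln^4N\cdot e^{rb/k_+}$. So $N\phi^r>N^{1/10}$ forces $rb/k_+\ge(\ln N)/11$. By fact 3, this requires $r=\Omega(\ln N)$, and then $k_+=\Omega(N)$.

Write $q_+=1-k_+/N$. Since $p_+=\exp(-(1-o(1))(\ln N)/r)$ and $r\le\ln^2N$, the remaining cases satisfy
$$a>b=\Omega(N/\ln N),\qquad rq_+\ge dq_+=\Omega(\ln N).\tag{12}$$

**Case 2: (12) holds and $m(E)\le N/2$.** Since $\sigma\ge N/(N-k)$, we have $b<(N-k)/2$. All slots of $E$ avoid $U_k\setminus R$, a set of at least $q_+N/2$ groups. For given $k$, $E$ and $R$, this has probability at most
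$$(1-q_+/2)^{(r-1)a}=N^{-\Omega(a)}.$$
There are at most $2N$ bundles. By (12), the number of pairs $(E,R)$ of given sizes is at most $\binom{2N}{a}\binom Nb\le(O(\ln N))^{2a}$. Summing over $k$, $a$ and $b$ gives probability $e^{-\Omega(N)}$.

**Case 3: (12) holds and $m(E)>N/2$.** Let $\bar E$ be the set of the remaining bundles, and let $\bar a$ be their number. Every group in $U_k\setminus R$ has all its $d$ slots in $\bar E$. Moreover,
$$|U_k\setminus R|>(N-k)\Big(1-\frac{m(E)}N\Big)\ge q_+\,m(\bar E)\ge\frac{q_+\bar a}{g}.$$
So $U_k\setminus R$ is nonempty, which forces $\bar a\ge1$. At least $v:=\lceil q_+\bar a/g\rceil$ groups have all their slots in $\bar E$. This event does not depend on $k$.

Let $x_j$ be the fraction of the slots of layer $j$ that belong to $\bar E$, and let $x$ be the mean of the $x_j$. A given set of $v$ groups has all its slots in $\bar E$ with probability at most $\prod_jx_j^v\le x^{dv}$. Since $a>N/(2s)$ and $r/s\le d\le r$,
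$$x\le\frac{r\bar a}{dN}\le\frac{s\bar a}N,\qquad 1-x\ge\frac{(r-1)a}{dN}\ge\frac1{3s}.$$
Put $\theta=\ln(2eN/\bar a)\ge1$. Then $x\le e^{-\Omega(\theta)}$: use the first bound when $\theta\ge2\ln(2es)$, and the second otherwise.

For given $\bar a$, there are at most $e^{\theta\bar a}\le e^{\theta vg/q_+}$ choices of $\bar E$. There are at most $(eN/v)^v\le e^{v(\theta+g/q_+)}\le e^{2\theta vg/q_+}$ choices of the $v$ groups. By (12), the probability for this $\bar a$ is at most
$$\exp\Big(-\theta v\Big(\Omega(d)-\frac{3g}{q_+}\Big)\Big)\le e^{-\Omega(vd)}\le N^{-\Omega(\bar a)}.$$
The sum over $\bar a\ge1$ is $N^{-\Omega(1)}$.

The three cases together prove (4). The last assertion of the theorem follows from $S(U_k)\ge c(k)\ge1+1/g$ for $k\ge1$. ∎

### B.4 Proof of Theorem 4.3

The next two lemmas hold for every $N$ and every placement of redundancy $r\ge2$. We may assume that no host set is empty, since otherwise $G=G_s=0$. Both lemmas use the storage bound
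$$\frac1g\sum_i\big(r-|H_i|\big)\ \ge\ 0.\tag{13}$$

Call a type $i$ *good* if $|H_i|=r$ and the types with host set $H_i$ have total mass at most $s$. Call it *bad* if $|H_i|\le r$ and it is not good.

**Lemma B.1 (Counting host sets).** *Let $\beta$ be the mass of the bad types. Then*
$$G_s(p)\le\exp(-\beta p^{r-1}/r^2),\tag{14}$$
$$G(p)\le\exp\Big(-\Big(1-\frac{2gr^2\beta}N-gr^2p\Big)\frac{Np^r}\kappa\Big).\tag{15}$$
*Consequently, $G_s(p)\le\exp\big(-(1-3gr^4p)Np^r/\kappa\big)$.*

*Proof.* The host set of a bad type contains a set of at most $r-1$ groups whose joint failure forces $S(U)>s$. Take the whole host set if it has fewer than $r$ groups, and any $r-1$ of its groups otherwise.

The types whose host sets meet that of a given bad type have mass at most $r^2$. A greedy choice therefore finds at least $\beta/r^2$ bad types with pairwise disjoint host sets. Independence gives (14).

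By (13), the types with more than $r$ hosts have mass at most $r\beta$. So the good types have mass at least $N-(r+1)\beta$. They occupy all but at most $2r^2\beta$ of the total storage $rN$.

A group that lies in fewer than $d$ distinct good host sets stores good mass at most $(d-1)s\le r-1/g$. There are thus at most $2gr^2\beta$ such groups. Counting incidences, the number $J$ of distinct good host sets satisfies
$$J\ge(N-2gr^2\beta)/\kappa.$$
Each of these sets meets at most $gr^2$ others, and the union of any two has at least $r+1$ groups. Janson's inequality gives $G(p)\le\exp(-Jp^r(1-gr^2p))$. This proves (15) when the inner bracket in (15) is positive, and (15) is trivial otherwise.

For the last claim, use (14) if $\beta\ge r^2pN$. Otherwise use (15) and $G_s\le G$. ∎

Lemma B.1 is useful when $r^4p$ is small. The next lemma covers larger $r$, including constant $p$.

**Lemma B.2 (Counting pivotal survivors).** *Let $0<p<1$, $0<\varepsilon<1$ and $L=r\ln(1/p)$. If $\varepsilon s\,e^{\varepsilon L}\ge rL(1+L)$, then*
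$$-G_s'(p)\ \ge\ \frac{1-\varepsilon}{1+\varepsilon}\cdot\frac Ns\,rp^{r-1}\,G_s(p).$$

*Proof.* Let $\mathcal A=\{U:S(U)\le s\}$, which we may assume is nonempty. For $U\in\mathcal A$, let $\Pi$ be the set of pivotal survivors.

By Hall's condition, the types whose surviving hosts all lie in $\Pi$ have mass at most $s|\Pi|$. By the storage limit, $\frac1g\sum_i|H_i\cap\Pi|\le r|\Pi|$. Hence, on $\mathcal A$,
$$(1+\varepsilon)s|\Pi|\ge\frac1g\sum_iZ_i,\qquad Z_i:=\mathbf 1\{H_i\cap U\subseteq\Pi\}+\frac{\varepsilon s}r|H_i\cap\Pi|.\tag{16}$$
We show that, for each $i$, one of the two terms of $Z_i$ has a large conditional expectation.

Fix $i$, put $h=|H_i|$, and condition on $V=U\setminus H_i$. The family
$$\mathcal B=\{X\subseteq H_i:V\cup X\in\mathcal A\}$$
is increasing and does not contain $\emptyset$. Only values of $V$ with $\mathcal B\neq\emptyset$ occur on $\mathcal A$. Let $\mathcal M$ be the set of minimal members of $\mathcal B$, and put
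$$\alpha=\sum_{X\in\mathcal M}q^{|X|-1}.$$

*First term.* On $\mathcal A$, we have $H_i\cap U\subseteq\Pi$ exactly when $H_i\cap U\in\mathcal M$. Since every $X\in\mathcal M$ is nonempty,
$$\Pr\{H_i\cap U\subseteq\Pi\mid V,\mathcal A\}\ge\sum_{X\in\mathcal M}q^{|X|}p^{h-|X|}\ge\alpha qp^{h-1}.$$

*Second term.* Bernoulli's inequality gives $1-uq\ge p^u$ for $u\in[0,1]$. By Harris's inequality,
$$1-\Pr(\mathcal B)\ge\prod_{X\in\mathcal M}(1-q^{|X|})\ge p^\alpha.$$
The pivotal survivors for $\mathcal B$ are the elements of $H_i\cap\Pi$. So (6), applied to $\mathcal B$, gives $\mathbb E[\,|H_i\cap\Pi|\mid V,\mathcal A]\ge p^{\alpha-1}$.

*Combining the terms.* Put $\ell=\ln(1/p)$. We claim that
$$\mathbb E[Z_i\mid V,\mathcal A]\ \ge\ \alpha qp^{h-1}+\frac{\varepsilon s}rp^{\alpha-1}\ \ge\ (1-\varepsilon)\,qrp^{r-1}\big(1+(r-h)\ell\big).\tag{17}$$
The first inequality was just proved. For the second, suppose that $\alpha\ge(1-\varepsilon)r$. Then the first summand suffices, because $p^{h-r}=e^{(r-h)\ell}\ge1+(r-h)\ell$. If instead $\alpha<(1-\varepsilon)r$, the second summand is at least
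$$\frac{\varepsilon s}r\,p^{r-1}e^{\varepsilon L}\ge p^{r-1}L(1+L).$$
This suffices because $qr\le L$ and $(r-h)\ell\le L$.

Average (17) over $V$, sum over the $gN$ types, and apply (13) and (16). We obtain
$$(1+\varepsilon)s\,\mathbb E\big[|\Pi|\,\big|\,\mathcal A\big]\ge(1-\varepsilon)\,qrp^{r-1}N.$$
The identity in (6) now gives the lemma. ∎

**Upper bound for $r\le\ln^2N$.** Put $\varepsilon=10\ln\ln N/\ln N$. We first show that every placement satisfies
$$G_s(p)\le\exp\big(-(1-O(\varepsilon))Np^r/\kappa\big)\qquad(0\le p\le p_+).\tag{18}$$

Suppose that $r<1/\varepsilon$. Then $p_+\le N^{-1/(2r)}\le\ln^{-5}N$, so $r^4p\le1/\ln N$. Lemma B.1 gives (18).

Suppose that $r\ge1/\varepsilon$. For $0<p\le p_+$ we have $L\ge\frac12\ln N$. The hypothesis of Lemma B.2 holds at $L=\frac12\ln N$, where $e^{\varepsilon L}=\ln^5N$ and $rL(1+L)\le\ln^4N$. It holds for larger $L$ too, because $e^{\varepsilon L}/(L(1+L))$ increases for $L\ge2/\varepsilon$. Integrating the lemma from $0$ to $p$ gives
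$$G_s(p)\le\exp\big(-(1-2\varepsilon)Np^r/s\big).$$
Since $1/\kappa\le1/s+1/r\le(1+s\varepsilon)/s$, (18) follows.

The capacity bound gives $F_s\le k_s$. By (9) and (18),
$$\mathbb E[F_s]\le\mathbb E\min\{F_s,k_*\}+N\Pr\{F_s>k_+\}=\mathbb E\min\{F_s,k_*\}+o(1).$$
Write the factor in (18) as $1-\varepsilon'$, with $0\le\varepsilon'=O(\varepsilon)$. The substitution $u=(1-\varepsilon')^{1/r}p$ gives
$$N\int_0^{p_*}G_s(p)\,dp\le(1-\varepsilon')^{-1/r}I=\big(1+O(\varepsilon/r)\big)I.$$
Together with (8) and (10), this proves the upper bound in (5).

**Lower bound for $r\le\ln^2N$.** Take the bundled placement. When (4) holds, $S(U_k)\le s$ for every $k<\min\{F,k_s\}$, so $F_s\ge\min\{F,k_*\}$. Average over the bijections and apply Thm. 4.2, followed by (8), (11) and (10):
$$\mathbb E[F_s]\ \ge\ \mathbb E\min\{F,k_*\}-k_+N^{-\Omega(1)}\ \ge\ \big(1-N^{-\Omega(1)}\big)I.\tag{19}$$
Some outcome of the bijections does at least as well as the average.

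**The range $r>\ln^2N$.** Let $r_1=\lfloor\ln^2N\rfloor$. Since $N^2(1-1/s)^{r_1}\to0$, we have $I=N(1-1/s)-o(1)$ uniformly for $r\ge r_1$. A placement of redundancy $r_1$ is also a placement of redundancy $r$. So (19) and the capacity bound give
$$\big(1-N^{-\Omega(1)}\big)N(1-1/s)\le\mu^\star(N,r,s)\le k_s.$$
This proves (5) for all admissible $r$. For fixed $r$ we have $p_+\to0$, so $I=\kappa^{1/r}\mu_0-o(1)$. This gives the last assertion. ∎

### B.5 Proof of Corollary 4.4

Here implied constants may also depend on $r$. Let $\beta$ be as in Lemma B.1.

Suppose that $\beta\le N^{1-1/(2r)}$. Then (15) gives $G(p)\le\exp(-(1-o(1))Np^r/\kappa)$ on $[0,p_+]$. Since $G$ is nonincreasing, (7) gives $\mathbb E[F]\le(1+o(1))\kappa^{1/r}\mu_0$. By Thm. 4.3, this contradicts the hypothesis for large $N$.

Hence $\beta>N^{1-1/(2r)}$ for all large $N$. Since $\frac{1-1/(2r)}{r-1}>\frac1r$, (14) and (7) give
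$$\mathbb E[F_s]=O\big(N\beta^{-1/(r-1)}\big)=o(N^{1-1/r})=o(\mathbb E[F]).\qquad∎$$
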